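# A Leave-One-Out Proof of the Regret Bound for Single-Arm Stopping Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang, Kuhn and Wiesemann (2026) construct an index policy for Bernoulli multi-armed bandits from single-arm stopping policies. They bound its regret by $4.45\sqrt{KT}+10.75K$ for $K$ arms and horizon $T$. We give a short, self-contained proof of this theorem. The idea is to run the policy a second time with an optimal arm deleted. The pull counts of the second run dominate those of the first, sum to $T$, and are independent of the deleted arm. Each suboptimal arm can then be handled by one comparison at one level, with no tail integrals and no numerical certification. For the same policy and under the same hypothesis, the argument gives the smaller bound $2.03\sqrt{KT}+5.25K$.

## 1. Introduction

In a stochastic multi-armed bandit (MAB) problem, a decision maker spreads $T$ pulls over $K$ arms with unknown means and is judged against the best arm. An index policy scores each arm from that arm's own observations and pulls an arm with the top score. It loses reward when an inferior arm is scored too high, or when an optimal arm is scored too low.

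Liu et al. (2026) derive their scores from the single-armed bandit (SAB) problem, in which an unknown arm competes with a known reward. Their main result (Theorem 2 there) turns a uniform regret bound for a family of SAB stopping policies into the MAB bound $4.45\sqrt{KT}+10.75K$.

The difficulty lies in underestimation. The SAB hypothesis only shows that the optimal arm's index falls $x$ below its mean with probability of order $1/x$, and integrating this tail costs a logarithmic factor. Liu et al. remove the logarithm by bringing in the second-best arm and multiplying two tail bounds. They then maximize an integral functional over the smallest gap, bound its derivative in the SAB regret constant, and evaluate it numerically. Overestimation requires two further cases and another optimization. This raises the following question:

$$\boxed{\textit{Can the } 1/x \textit{ tail bound be used as it stands, without integrating it?}}$$

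It can. Suppose that arm $k$ has gap $\Delta_k$. The optimal index drops below the midpoint of the two means with probability of order $1/\Delta_k$, and each resulting pull of arm $k$ costs $\Delta_k$, so the gap cancels. It remains to count these pulls. Bounding their number by $T$ for every arm would lose a factor of $K$. We bound it instead by the number of pulls that arm $k$ would receive *if the optimal arm were absent*. These counts are independent of the optimal arm, and together they equal $T$.

Section 2 discusses earlier work. Sections 3 and 4 define the stopping policies and the index, and state two one-arm estimates. Section 5 states and proves the regret bound. Appendix A proves the one-arm estimates.

## 2. Literature review

We first review the origin of the policy and then the origin of the tools in our proof.

### 2.1. Policy construction

Ranking arms by the known reward against which they are still worth sampling goes back to Bradt et al. (1956) and Gittins (1979). The policy studied here, including its parameters, is due to Liu et al. (2026). We refer to that paper for the computation of SAB policies and for experiments. Its index is capped by $(s+b)/n$ after $s$ successes in $n$ pulls, where $b>0$ is a tolerance. Zhou et al. (2026) study greedy policies with scores of this type, using score minima and boundary crossings in a large-regularization regime.

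### 2.2. Optimality and regret guarantees

The order $\sqrt{KT}$ cannot be improved (Auer et al. 2002) and is attained by MOSS (Audibert and Bubeck 2009). Comparing indices with the midpoint of two means is standard in the analysis of MOSS (Lattimore and Szepesvári 2020, Chapter 9), and Liu et al. do so too. Our Lemma 1 and the Markov inequality step in Proposition 1 also appear in their paper in essentially the same form. We prove both in full.

It is well known that, once all rewards are drawn in advance, an index policy pulls the other arms in an order that does not depend on a given arm. This interleaving is familiar from Gittins index theory (Weber 1992). Related properties are used for strategic bandits by Babaioff et al. (2014) and Esmaeili et al. (2023). Our contribution is to combine it with independence from the deleted arm, so that a $1/x$ tail suffices for a distribution-free bound. We are not aware of an earlier use of this step.

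## 3. The Single-Armed Bandit Problem and Its Stopping Policies

Random variables carry a tilde. Let $\tilde z_1,\tilde z_2,\ldots$ be independent Bernoulli rewards with mean $p$. Write $\tilde h_n=(\tilde z_1,\ldots,\tilde z_n)$ and $\tilde s_n=\tilde z_1+\cdots+\tilde z_n$, with $\tilde h_0$ empty and $\tilde s_0=0$.

### 3.1. Continuation probabilities and regret

Fix an integer horizon $G\ge1$. For each known reward $c\in[0,1]$, fix a possibly randomized, non-anticipative stopping policy $\pi_c$. It samples the unknown arm $\tilde n_c\in\{0,\ldots,G\}$ times and collects $c$ in each remaining round. As in Liu et al., $\pi_0$ always continues and $\pi_1$ stops at once. The regret of $\pi_c$ and the worst-case regret of the family are

$$R_{c,G}(\pi_c,p)=G(p-c)_+-(p-c)\,\mathbb E_p[\tilde n_c],\qquad B:=\sup_{c,p\in[0,1]}R_{c,G}(\pi_c,p).$$

For $0\le n<G$, let $q^c(h_n)$ be the probability that $\pi_c$ continues once it has reached history $h_n$, with value zero at unreachable histories. The cumulative continuation probability $\rho^c(h_n):=\prod_{j=0}^n q^c(h_j)$ is nonincreasing along a reward sequence. By the chain rule,

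$$\mathbb E_p[\rho^c(\tilde h_n)]=\mathbb P_p(\tilde n_c\ge n+1).\tag{1}$$

### 3.2. The reward-shortfall time

Fix a tolerance $b>0$. For a real level $v$, define

$$\tilde\tau(v):=\inf\{n\ge1:\ \tilde s_n+b<vn\},\qquad \inf\varnothing:=\infty .$$

This time is short when $v$ exceeds the mean, and is rarely finite when $v$ is well below it.

**Lemma 1.**

(a) *If $p<v\le1$ and $T\ge1$ is an integer, then $\mathbb E_p[\min\{\tilde\tau(v),T\}]\le (b+1)/(v-p)$.*

(b) *For every real $v$, we have $\mathbb P_p(\tilde\tau(v)<\infty)\le e^{-8b(p-v)}$.*

## 4. From Stopping Policies to Indices

### 4.1. The adjusted arm index

Set $\ell_b(h_n):=\min\{1,\min_{1\le j\le n}(s_j+b)/j\}$, with $\ell_b(h_0):=1$. For $0\le n<G$ and $u\in[0,1)$, the adjusted index of Liu et al. is

$$j^{\mathrm{adj}}(h_n,u):=\sup\Big\{c\in[0,1]:\ c<\ell_b(h_n)\ \text{ and }\ \sup_{v\in[c,1]}\rho^v(h_n)>u\Big\}.$$

The set contains $c=0$. The index is monotone in $u$ for each of finitely many histories, so it is measurable.

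Fix an integer $H$ with $1\le H\le G$, and draw $\tilde u\sim\operatorname{Unif}(0,1)$ independently of the rewards. The arm's index after $n$ observations is

$$\tilde i_n:=\begin{cases}j^{\mathrm{adj}}(\tilde h_n,\tilde u),&0\le n<H,\\[2pt] \tilde s_n/n,&n\ge H.\end{cases}\tag{2}$$

We need only two properties, both immediate from the definitions:

$$\tilde i_n\le(\tilde s_n+b)/n\qquad\text{for all }n\ge1,\tag{3}$$

$$n<H,\quad c<\ell_b(\tilde h_n),\quad \rho^c(\tilde h_n)>\tilde u\quad\Longrightarrow\quad \tilde i_n\ge c.\tag{4}$$

### 4.2. Underestimation of the index

The next estimate covers the whole index sequence, before and after the switch at $H$. It is the only place where the SAB regret enters.

**Proposition 1.** *For $0\le c<p\le1$,*

$$\mathbb P_p\Big(\inf_{n\ge0}\tilde i_n<c\Big)\le\frac{\alpha}{p-c},\qquad\text{where}\quad \alpha:=\frac{B}{G-H+1}+\frac{e^{8b^2/H-1}}{8b}.$$

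## 5. The Multi-Armed Policy and Its Regret Guarantee

### 5.1. Model and index policy

There are $K\ge2$ Bernoulli arms with means $\mathbf p=(p_1,\ldots,p_K)$. Let $p^\star:=\max_kp_k$ and $\Delta_k:=p^\star-p_k$. Each arm has its own infinite reward sequence and its own uniform threshold, all drawn independently before play begins. These determine the arm's index sequence $(\tilde i_{k,n})_{n\ge0}$ through (2), as well as its shortfall times $\tilde\tau_k(v)$.

An arm $k$ that has been pulled $n$ times has current index $\tilde i_{k,n}$. In each of $T$ rounds, the policy $\pi^{\mathrm{MAB}}_{G,H,b}$ pulls the lowest-numbered arm among those with the largest current index. If arm $k$ is pulled $\tilde n_k$ times in total, the regret is

$$R_T(\pi^{\mathrm{MAB}}_{G,H,b},\mathbf p)=\sum_{k=1}^K\Delta_k\,\mathbb E[\tilde n_k].$$

### 5.2. Algorithm performance

The following theorem has the hypotheses of Theorem 2 of Liu et al. (2026) and implies its conclusion.

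**Theorem 1.** *Let $T\ge2K$, $H=\lceil T/K\rceil$, $G=2H$ and $b=\sqrt G/4$. If the SAB family satisfies $B\le\sqrt{G/(8e)}+3/2$, then*

$$\sup_{\mathbf p\in[0,1]^K}R_T(\pi^{\mathrm{MAB}}_{G,H,b},\mathbf p)\le\big(\sqrt2+e^{-1/2}\big)\sqrt{KT}+\tfrac{21}{4}K\le 2.03\sqrt{KT}+5.25K.$$

*In particular, the regret is at most $4.45\sqrt{KT}+10.75K$. If $T<2K$, every policy has regret at most $T<\sqrt{2KT}$.*

**Remark 1.** The proof gives the bound (7) below for all $1\le H\le G$ and $b>0$. Liu et al. also consider $H=\lceil32T/K\rceil$, $G=4H$ and $b=\sqrt H/20$, for which they state the bound $1.51\sqrt{KT}+1.9K$. Under the same assumption on $B$, these parameters give $\alpha\le1.082/\sqrt H+1/(2H)$. For $T\ge2K$, (7) then yields the smaller bound $0.95\sqrt{KT}+2.04K$.

**Remark 2.** Suppose that every threshold is fixed at $1/2$. Since $\mathbf 1\{\rho\le1/2\}\le2(1-\rho)$ for $\rho\in[0,1]$, the proof of Proposition 1 goes through with $2B$ in place of $B$. In the setting of Theorem 1, this deterministic policy has regret at most $2.63\sqrt{KT}+8.25K$.

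### 5.3. Proof of Theorem 1

The claim for $T<2K$ holds because each round costs at most one. For the main claim, fix $\mathbf p$ and an optimal arm $k^\star$.

#### Deleting the optimal arm

Consider the *reduced run*, which applies the same selection rule for $T$ rounds to the arms $k\ne k^\star$, using the same index sequences. Let $\tilde m_k$ be the number of times it pulls arm $k$. By construction, these counts are independent of the rewards and threshold of arm $k^\star$. Moreover,

$$\sum_{k\ne k^\star}\tilde m_k=T\qquad\text{and}\qquad \tilde n_k\le\tilde m_k\quad\text{for all }k\ne k^\star.\tag{5}$$

The equality is clear. For the inequality, we show by induction that the true run, with its pulls of $k^\star$ erased, is an initial segment of the reduced run. Suppose that the two agree on their first $r$ entries, and that the true run makes a further pull of an arm other than $k^\star$. At that moment, every arm other than $k^\star$ has the same count, and hence the same index, as before round $r+1$ of the reduced run. The arm pulled is the lowest-numbered maximizer among all arms, so it is also the lowest-numbered maximizer among the arms other than $k^\star$. The reduced run therefore pulls it in round $r+1$.

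#### One comparison for each suboptimal arm

Fix an arm $k$ with $\Delta_k>0$, and define

$$c_k:=\frac{p_k+p^\star}{2},\qquad E_k:=\Big\{\inf_{n\ge0}\tilde i_{k^\star,n}<c_k\Big\}.$$

Outside $E_k$, the index of $k^\star$ is always at least $c_k$. If arm $k$ reaches $\tilde\tau_k(c_k)$ pulls, its index is below $c_k$ by (3), so it is never pulled again. On $E_k$, we use (5). Hence, on every sample path,

$$\tilde n_k\le\min\{\tilde\tau_k(c_k),T\}+\tilde m_k\,\mathbf 1_{E_k}.\tag{6}$$

The event $E_k$ depends only on arm $k^\star$, so it is independent of $\tilde m_k$. Since $c_k-p_k=p^\star-c_k=\Delta_k/2$, Lemma 1(a) and Proposition 1 give

$$\mathbb E[\tilde n_k]\le\frac{2(b+1)}{\Delta_k}+\frac{2\alpha}{\Delta_k}\,\mathbb E[\tilde m_k].$$

Multiply by $\Delta_k$, sum over the suboptimal arms, and use the equality in (5):

$$R_T(\pi^{\mathrm{MAB}}_{G,H,b},\mathbf p)\le2K(b+1)+2\alpha T.\tag{7}$$

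#### Substituting the parameters

The parameters of the theorem satisfy $8b^2=H$, $G-H+1>H$ and $B\le\frac12\sqrt{H/e}+\frac32$. Thus $\alpha\le B/H+1/\sqrt{8H}$, and $H\ge T/K$ gives

$$2\alpha T\le\Big(\frac1{\sqrt e}+\frac1{\sqrt2}\Big)\frac T{\sqrt H}+\frac{3T}H\le\Big(\frac1{\sqrt e}+\frac1{\sqrt2}\Big)\sqrt{KT}+3K.$$

Since $T\ge2K$, we also have $\sqrt H\le\sqrt{T/K+1}\le\sqrt{T/K}+1/\sqrt8$. Therefore

$$2K(b+1)=K\sqrt{H/2}+2K\le\frac1{\sqrt2}\sqrt{KT}+\frac94K.$$

Adding the last two bounds proves the theorem. $\square$

## Appendix A. Proofs of the one-arm estimates

We use three classical facts.

- **Wald (1944).** For a bounded stopping time $\tilde\sigma$, we have $\mathbb E_p[\tilde s_{\tilde\sigma}]=p\,\mathbb E_p[\tilde\sigma]$.
- **Hoeffding (1963).** For every real $\lambda$, we have $\mathbb E_p[e^{\lambda(\tilde z_1-p)}]\le e^{\lambda^2/8}$.
- **Ville (1939).** A nonnegative supermartingale that starts at one ever reaches a level $A>0$ with probability at most $1/A$.

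### A.1. The reward-shortfall time

*Proof of Lemma 1.* (a) Let $\tilde\sigma=\min\{\tilde\tau(v),T\}$. Since $\tilde\sigma-1<\tilde\tau(v)$, we have $v(\tilde\sigma-1)\le\tilde s_{\tilde\sigma-1}+b$, also when $\tilde\sigma=1$. Hence $v\tilde\sigma-\tilde s_{\tilde\sigma}\le b+1$. Wald's identity gives $(v-p)\mathbb E_p[\tilde\sigma]\le b+1$.

(b) The bound is trivial for $v\ge p$, so let $x=p-v>0$. Hoeffding's bound gives $\mathbb E_p[e^{-8x(\tilde z_1-v)}]\le e^{-8x^2}e^{8x^2}=1$. Thus $e^{-8x(\tilde s_n-vn)}$ is a nonnegative supermartingale that starts at one. If $\tilde\tau(v)$ is finite, this process exceeds $e^{8bx}$ at that time. Ville's inequality completes the proof. $\square$

### A.2. Underestimation of the index

*Proof of Proposition 1.* Put $v=c+b/H$, and suppose that $\rho^c(\tilde h_{H-1})>\tilde u$ and $\tilde\tau(v)=\infty$. The second condition means that $(\tilde s_n+b)/n\ge v$ for all $n\ge1$.

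- For $n\ge H$, we get $\tilde i_n=\tilde s_n/n\ge v-b/n\ge c$.
- For $n<H$, we get $\ell_b(\tilde h_n)\ge\min\{1,v\}>c$ and $\rho^c(\tilde h_n)\ge\rho^c(\tilde h_{H-1})>\tilde u$. So $\tilde i_n\ge c$ by (4).

The index can therefore fall below $c$ only if one of the two conditions fails.

For the first condition, (1) and Markov's inequality give

$$\mathbb P_p\big(\rho^c(\tilde h_{H-1})\le\tilde u\big)=\mathbb P_p(\tilde n_c\le H-1)\le\frac{\mathbb E_p[G-\tilde n_c]}{G-H+1}\le\frac{B}{(G-H+1)(p-c)},$$

because $(p-c)\,\mathbb E_p[G-\tilde n_c]=R_{c,G}(\pi_c,p)\le B$.

For the second, Lemma 1(b) and the inequality $e^{-y}\le1/(ey)$ for $y>0$ give

$$\mathbb P_p(\tilde\tau(v)<\infty)\le e^{8b^2/H}e^{-8b(p-c)}\le\frac{e^{8b^2/H-1}}{8b(p-c)}.$$

The two bounds sum to $\alpha/(p-c)$. $\square$
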